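# Min-Sum k-Clustering: A Short QPTAS for Fixed Treewidth and Hardness for Polylogarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In Min-Sum $k$-Clustering ($k$-MSC), the $n$ vertices of an edge-weighted graph must be split into $k$ clusters, with $k$ part of the input. The objective is the total shortest-path distance over all pairs that share a cluster.

Naderi, Rezapour and Salavatipour [ESA 2023] state a $(1+\epsilon)$-approximation for graphs of treewidth $f$ with running time $n^{O(f^2+(\log n/\epsilon)^{\sigma+1})}$, where $\sigma$ depends only on $\epsilon$.

We give a short proof of this bound for every fixed $f$. Our running time is $c(f,\epsilon)+n^{(\log n)^{\sigma+1}}$ with $\sigma=O(1/\epsilon)$, so the treewidth affects only an additive constant. We also show that the stated bound cannot hold uniformly in $f$ unless NP has quasi-polynomial time algorithms: for some constant $\epsilon_0>0$, a $(1+\epsilon_0)$-approximation is NP-hard on graphs of treewidth $O(\log^2 n)$.

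## 1 Introduction

A clustering objective measures how similar the points of each cluster are. Center-based objectives, such as $k$-median, compare each point with one representative. Pair-wise objectives compare the points with each other. They allow clusters of more general shapes, but the cost of a point now depends on every other member of its cluster.

Let $G=(V,E)$ be a connected graph on $n$ vertices, also called points, with nonnegative edge weights and shortest-path distance $d$. For $C\subseteq V$ put $D(C)=\sum_{\{u,v\}\subseteq C}d(u,v)$. Given $k\le n$, the **Min-Sum $k$-Clustering** problem ($k$-MSC) asks for a partition $C_1,\dots,C_k$ of $V$ minimizing $\sum_i D(C_i)$. We write OPT for the minimum. Splitting a cluster never raises the cost, so it suffices to find at most $k$ clusters.

### Related Works

The problem goes back to Sahni and Gonzalez [15]. Guttmann-Beck and Hassin [11] related it, within a factor of 2, to balanced $k$-median, which becomes a transportation problem once centers and cluster sizes are fixed. Bartal, Charikar and Raz [1] used this connection to get a polylogarithmic approximation, and Behsaz et al. [2] improved the ratio to $O(\log n)$. Guruswami and Indyk [10] proved APX-hardness in general metrics.

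For fixed $k$ there is an approximation scheme [6], and Karthik et al. [12] recently gave one that is fixed-parameter tractable in $k$. Dallal and Krauthgamer [5] construct coresets in doubling metrics.

The closest work is that of Naderi, Rezapour and Salavatipour [13]. Their Theorem 1 states a quasi-polynomial time approximation scheme (QPTAS) for treewidth $f$ and arbitrary $k$, with running time
$$n^{O(f^2+(\log n/\epsilon)^{\sigma+1})},\qquad \sigma=\sigma(\epsilon). \tag{1}$$
Their dynamic program tracks partial clusters through backbone trees, rounded group sizes and edge loads. We know of no other proof for bounded treewidth and arbitrary $k$.

### Our Results and Techniques

Running times count an arithmetic operation on weights as one step.

▶ **Theorem 1.** *Let $0<\epsilon\le1$ and $\sigma=4\lceil 30/\epsilon\rceil+2$. A deterministic algorithm finds a $(1+\epsilon)$-approximate solution of $k$-MSC on graphs of treewidth at most $f$ in time $c(f,\epsilon)+n^{(\log n)^{\sigma+1}}$, where $c$ depends only on $f$ and $\epsilon$.*

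This gives (1) for every fixed $f$, with $\sigma$ independent of $f$. The constant $c(f,\epsilon)$ is very large, so it does not give (1) uniformly in $f$. In [13], the bound is also used with $f$ polylogarithmic in $n$. We do not prove that version, and it is false unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog} n})$.

▶ **Theorem 2.** *There is a constant $\epsilon_0>0$ such that approximating $k$-MSC within $1+\epsilon_0$ is NP-hard on graphs of treewidth $O(\log^2 n)$.*

Under the same assumption, the additive term in Theorem 1 cannot be removed, or even reduced to $2^{f^{O(1)}}$ for $\epsilon=\epsilon_0$.

To prove Theorem 1, we cut almost all of each cluster into a constant number of blocks of *equal* size, with one hub serving each relevant pair of blocks. The cost of a point then depends only on the block size and on a tuple of hubs. Assigning points becomes a single-commodity flow problem on tuples of vertices, and assembling blocks into clusters takes only linear equations between counts.

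The resulting integer program is solved exactly. Nothing is rounded in the dynamic program, so no error accumulates along the tree. We need no partial cluster types, load formulas or case analysis for merging clusters, and trees need no separate treatment.

From [13] we take the use of hubs on a shallow tree decomposition, and the idea of ignoring pairs inside small groups. We use none of its lemmas. Treating points with the same rounded cluster size as interchangeable comes from [1, 2]. Three other tools are standard: closure under lowest common ancestors (see [7]), rounding distances to a separator (see [4] for related uses), and dynamic programming over tree-structured constraints [8]. Theorem 2 uses polynomial fingerprints, in the spirit of the code-based reductions of [10, 16].

Section 2 proves Theorem 1. Section 3 proves Theorem 2 and is independent of it.

## 2 The k-MSC Problem in Metrics of Bounded Treewidth

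Fix the constants
$$q=\lceil 30/\epsilon\rceil,\quad \delta=1/q,\quad b=3f+3,\quad L=2q(2q+1)^{2qb^2},\quad P=q(q+1)L.$$

**Preprocessing.** For fixed $f$, a rooted binary tree decomposition of $G$ with bags of size at most $b$ and height $O(\log n)$ can be computed in linear time [3]. For each point $u$, attach a new leaf with bag $\{u\}$ to a node whose bag contains $u$, and identify $u$ with this leaf. Make the tree binary again by replacing each node with a chain of at most $b+1$ copies. The resulting tree $T$ has height $O_f(\log n)$.

We write $X_t$ for the bag of node $t$, and $t\wedge t'$ for the lowest common ancestor. Every node is its own ancestor, and its *level* is its distance from the root. We use the usual separator property of tree decompositions. If $t$ lies on the path in $T$ between a bag containing $x$ and a bag containing $x'$, then
$$d(x,x')=\min_{h\in X_t}\big(d(x,h)+d(h,x')\big). \tag{2}$$

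The first lemma finds a few bags that separate most pairs of a cluster. The second chooses hubs inside such a bag.

▶ **Lemma 3.** *For every nonempty $C\subseteq V$ there are a set $Y$ of fewer than $2q$ nodes and a map $y:C\to Y$ such that, for all $u,v\in C$:*

*(a) at most $2\delta|C|$ other points have the same image as $u$;*

*(b) every proper ancestor of $y(u)$ in $Y$ is an ancestor of $u$;*

*(c) if $y(u)\ne y(v)$, then $y(u)\wedge y(v)$ is in $Y$ and lies on the path in $T$ from $u$ to $v$.*

**Proof.** List $C$ from left to right in $T$ and mark every $\lceil\delta|C|\rceil$-th point. There are between $1$ and $q$ marks, and each run of unmarked points has length less than $\delta|C|$. Let $Y$ consist of the lowest common ancestors of the nonempty sets of marks. It has fewer than $2q$ nodes and is closed under $\wedge$.

Let $u^*$ be the lowest ancestor of $u$ whose subtree contains a mark, and let $y(u)$ be the lowest common ancestor of the marks in that subtree. If $y(u)$ is not a leaf, both of its child subtrees contain marks, so $u$ is not in the subtree of $y(u)$.

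(a) The subtrees of $u^*$ and $y(u)$ contain the same marks, and the points in a subtree are consecutive in the list. Hence $u$ lies in the unmarked run just before these marks, or in the run just after them, or is the leaf $y(u)$ itself.

(b) A node strictly above $y(u)$ and no higher than $u^*$ has the same marks in its subtree as $y(u)$, so it is not in $Y$. Every proper ancestor of $y(u)$ in $Y$ is therefore strictly above $u^*$.

(c) Let $t=y(u)\wedge y(v)$. If $t$ differs from both $y(u)$ and $y(v)$, then $u^*$ and $v^*$ lie in different child subtrees of $t$, so $t=u\wedge v$. Otherwise, say $t=y(v)$. Then $u$ is in the subtree of $t$ by (b), and $v$ is not, because $t$ is not a leaf. ◀

▶ **Lemma 4.** *For every nonempty bag $X$, the points can be colored with at most $(2q+1)^{b^2}$ colors so that any two color classes $U,U'$, possibly equal, have a hub $h\in X$ with*
$$d(u,h)+d(h,v)\le(1+3\delta)\min_{x\in X}\big(d(u,x)+d(x,v)\big)\qquad\text{for all }u\in U,\ v\in U'.$$

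**Proof.** Color $u$ by the integers
$$\left\lfloor q\cdot\frac{d(u,x)-d(u,x')}{d(x,x')}\right\rfloor\in\{-q,\dots,q\},$$
taken over all $x,x'\in X$ with $d(x,x')>0$. Write $\ell_{uv}(x)=d(u,x)+d(x,v)$. Fix $u_0\in U$ and $v_0\in U'$, and let $h\in X$ minimize $\ell_{u_0v_0}$. For $u\in U$, $v\in U'$ and $x\in X$,
$$\ell_{uv}(h)-\ell_{uv}(x)\le \ell_{u_0v_0}(h)-\ell_{u_0v_0}(x)+2\delta\, d(h,x)\le 2\delta\, d(h,x)\le\delta\big(\ell_{uv}(h)+\ell_{uv}(x)\big).$$
The last step applies the triangle inequality once through $u$ and once through $v$. Thus $\ell_{uv}(h)\le\frac{1+\delta}{1-\delta}\,\ell_{uv}(x)\le(1+3\delta)\,\ell_{uv}(x)$. ◀

**Stations and Routes.** A point will pay for its distances to several hubs at once. Think of it as sending one walker to each hub, with all walkers moving through $T$ together.

A *block size* is a number $w\in\{1,q,q^2,\dots\}$ with $w\le n$. A *station* at node $t$ is a triple $(t,w,\mathbf x)$. Here $w$ is a block size, and $\mathbf x=(x_1,\dots,x_r)$ is a tuple of $0\le r\le P$ vertices covered by the bags of at most $2q$ ancestors of $t$.

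Two stations at equal or adjacent nodes, with the same $w$ and $r$, are joined in both directions by arcs of length $w\sum_j d(x_j,x'_j)$. The *start stations* of a point $u$ are those of the form $(u,w,(u,\dots,u))$. Let $\rho(u,s)$ be the length of a shortest path from any start station of $u$ to the station $s$.

▶ **Lemma 5.** *For every station $s=(t,w,(x_1,\dots,x_r))$ and all points $u,v$:*

*(a) $\rho(u,s)\ge w\sum_j d(u,x_j)$;*

*(b) equality holds if the $x_j$ are covered by $X_t$ together with the bags of fewer than $2q$ common ancestors of $u$ and $t$;*

*(c) $\rho(u,s)\le wr\,d(u,v)+\rho(v,s)$.*

**Proof.** Part (a) is the triangle inequality.

For (b), first use one arc at the leaf $u$ to move each coordinate whose target lies in one of the given ancestor bags directly to that target. Then follow the path in $T$ from $u$ to $t$. By repeated use of (2), each remaining coordinate can stay in the current bag and reach its target $x_j\in X_t$ after traveling exactly $d(u,x_j)$. The given ancestors are ancestors of every node on this path, so every step is at a station.

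For (c), part (b) shows that $u$ reaches $(v,w,(v,\dots,v))$ at cost $wr\,d(u,v)$. ◀

We now define the problem that our algorithm solves exactly.

▶ **Definition 6.** *A **frame** consists of:*

- *a block size $w$ and **slots** $1,\dots,p$, where $1\le p\le P$;*
- *an **anchor** node $y_i$ for each slot $i$;*
- *a simple graph of **links** on the slots, in which $N(i)$ denotes the neighbors of $i$;*
- *for each link $\{i,j\}$, a common ancestor $t_{ij}$ of $y_i$ and $y_j$ and a hub $h_{ij}\in X_{t_{ij}}$.*

*The nodes $t_{ij}$ must occupy fewer than $2q$ levels, and every slot must satisfy*
$$w\,(p-|N(i)|)\le 1+4\delta wp. \tag{3}$$
*The station of slot $i$ is $s_i=(y_i,w,(h_{ij})_{j\in N(i)})$.*

*A **plan** consists of at most $k$ frames and an assignment of every point to a slot. Each slot must receive between $w$ and $(1+\delta)w$ points, where $w$ is the block size of its frame. A point $u$ in a slot with station $s$ costs $\rho(u,s)$, and the cost of the plan is the sum over all points.*

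▶ **Theorem 7.** *(a) In a plan of cost $\Phi$, the point sets of the frames form a clustering of cost at most $\frac{1+\delta}{1-12\delta}\,\Phi$.*

*(b) Some plan has cost at most $(1+\delta)(1+3\delta)\,\mathrm{OPT}$.*

**Proof.** (a) Fix a frame. Let $C_i$ be the set of points in slot $i$, let $C=\bigcup_iC_i$, and let $m=|C|\ge wp$. Send each pair from linked slots $i,j$ through $h_{ij}$. By Lemma 5(a), the distances of these pairs sum to at most
$$\sum_i\sum_{u\in C_i}\sum_{j\in N(i)}|C_j|\,d(u,h_{ij})\le(1+\delta)\sum_i\sum_{u\in C_i}\rho(u,s_i).$$

By (3), each point belongs to at most $(1+\delta)(1+4\delta wp)-1\le6\delta m$ of the remaining pairs. By averaging, some $z\in C$ has $\sum_{u\in C}d(u,z)\le2D(C)/m$. Sending the remaining pairs through $z$ bounds their total distance by $12\delta D(C)$. Move this term to the other side and sum over the frames.

(b) We build one frame for each nonempty cluster $C$ of an optimal solution. Let $m=|C|$ and apply Lemma 3. Classify each $u\in C$ by $y(u)$ and by its colors from Lemma 4 at the bags $X_t$, $t\in Y$. There are at most $L$ classes.

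*Blocks.* Let $w$ be the largest power of $q$ not exceeding $\max\{1,\,m/((q+1)L)\}$. Cut each class into blocks of exactly $w$ points, leaving fewer than $w$ points over. Call the blocks $B_1,\dots,B_p$, their union $B$, and the set of leftover points $R$. The choice of $w$ gives
$$p\le m/w<P\qquad\text{and}\qquad |R|\le(w-1)L\le m/(q+1).$$
In particular, $|R|\le\delta|B|$.

*The frame.* Put $B_i$ in slot $i$, and let $y_i$ be the common value of $y$ on $B_i$. Link $i$ and $j$ whenever $y_i\ne y_j$. For each link, let $t_{ij}=y_i\wedge y_j\in Y$, and let $h_{ij}\in X_{t_{ij}}$ be the hub that Lemma 4 gives for the colors of $B_i$ and $B_j$. The level condition holds because $|Y|<2q$. Condition (3) follows from Lemma 3(a), since $m\le2wp$.

By Lemma 3(b), we may apply Lemma 5(b) to each $u\in B_i$ and the station $s_i$. So the points of $B$ cost
$$\Phi_B=\sum_i\sum_{u\in B_i}w\sum_{j\in N(i)}d(u,h_{ij})=\sum_{\text{links }\{i,j\}}\ \sum_{u\in B_i,\,v\in B_j}\big(d(u,h_{ij})+d(h_{ij},v)\big).$$
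Lemma 3(c), equation (2) and Lemma 4 give $\Phi_B\le(1+3\delta)D(B)$.

*Leftover points.* If $R\neq\emptyset$, then $w\ge q$, so $\delta w$ is an integer. Each slot has $\delta w$ spare places, and there are $\delta|B|\ge|R|$ such places in all. Assign $R$ to them by a uniformly random injection. Each $u\in R$ lands in a uniformly random slot $i$, and Lemma 5(c) gives
$$\rho(u,s_i)\le|B|\,d(u,v)+\rho(v,s_i)\qquad\text{for every }v\in B_i.$$
Averaging over $i$ and $v$ bounds the expected cost of $u$ by $\sum_{v\in B}d(u,v)+\Phi_B/|B|$. For some injection, the points of $C$ therefore cost at most
$$(1+\delta)\Phi_B+\sum_{u\in R,\,v\in B}d(u,v)\le(1+\delta)(1+3\delta)D(C).\qquad ◀$$

### 2.1 Finding a Cheapest Plan on Graphs of Bounded Treewidth

**Frame Types.** Fix an order on each bag. The *type* $\pi$ of a frame records $w$, $p$ and the links. For each link it also records the level of $t_{ij}$ and the position of $h_{ij}$ in its bag. The station of slot $i$ is then determined by $\pi$, $i$ and the anchor $y_i$, because each of its hubs can be read from the ancestor of $y_i$ at the recorded level.

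We describe a plan by the following integer variables, all in $\{0,\dots,n\}$:

- the flow on each arc, and the supply at each start station;
- $a_t(\pi,i)$, the number of frames of type $\pi$ whose slot $i$ is anchored at $t$;
- $A_t(\pi,i)$, the corresponding number for the whole subtree of $t$.

We fix $a_t(\pi,i)=0$ if some hub of slot $i$ cannot be read from $t$, because the required ancestor or bag position does not exist.

**Consistency Constraints.** We minimize the sum of flow times length over all arcs, subject to four constraints.

1. The supplies at the start stations of each point sum to $1$.
2. At each station $s=(t,w,\mathbf x)$, supply plus inflow minus outflow lies between $w\nu_s$ and $\lfloor(1+\delta)w\rfloor\nu_s$. Here $\nu_s$ is the sum of those $a_t(\pi,i)$ whose station is $s$.
3. $A_t(\pi,i)=a_t(\pi,i)+\sum_{t'}A_{t'}(\pi,i)$, where $t'$ ranges over the children of $t$. At the root, $\sum_\pi A_t(\pi,1)\le k$.
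4. $A_t(\pi,i)=A_t(\pi,j)$ if $t$ is the root, and also if $\{i,j\}$ is a link of $\pi$ and $t$ is at the level recorded for it.

▶ **Lemma 8.** *Every plan gives a solution of this integer program with the same cost. Every solution can be converted, in time polynomial in the size of the program, into a plan of no greater cost.*

**Proof.** Given a plan, count its anchors and send one unit of flow for each point along a shortest simple path to its station. Constraint 4 holds because linked anchors have the same ancestor at the recorded level. The other constraints are immediate.

Conversely, take a solution and fix a type $\pi$. For each slot $i$, list the nodes of $T$ in preorder, repeating $t$ exactly $a_t(\pi,i)$ times. By Constraint 4 at the root, these lists have the same length. Take the $\ell$-th entries of the lists as the anchors of the $\ell$-th frame.

To check that this is a frame, consider a link $\{i,j\}$ with recorded level $\lambda$. The subtrees rooted at level $\lambda$ are disjoint intervals of the preorder, and together they contain all entries of lists $i$ and $j$. By Constraint 4, each contains equally many entries of the two lists. So the two $\ell$-th entries have the same ancestor at level $\lambda$, as required.

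We obtain at most $k$ frames, with exactly $\nu_s$ slots at each station $s$. Decompose the integer flow into cycles, which we discard, and one path per point. By Constraint 2, the points whose paths end at $s$ can be shared among its slots within the size limits. Each point costs at most the length of its path. ◀

**Dynamic Program.** Store each flow variable at the lower of the nodes of its arc, and every other variable at its own node. Each constraint at $t$ then involves only variables stored at $t$ and at its children. Let $W$ be the largest number of variables stored at one node.

For each node $t$ and each assignment $\alpha$ to its variables, compute the least cost of an extension of $\alpha$ to the subtree of $t$ that satisfies all constraints in that subtree. Working upward from the leaves, try all assignments to the at most two children and keep those satisfying the constraints at $t$. Minimize the sum of the children's table entries, and add the cost of the flow stored at $t$. There are at most $(n+1)^{3W}$ combinations per node. Tracing back from the best entry at the root gives an optimal solution.

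**Proof of Theorem 1.** Find a cheapest plan by Lemma 8 and the dynamic program, and output its clustering. By Theorem 7 and $\delta\le1/30$, the approximation ratio is at most
$$\frac{(1+\delta)^2(1+3\delta)}{1-12\delta}\le\frac{1+6\delta}{1-12\delta}\le1+30\delta\le1+\epsilon.$$

A frame type, or a station at a given node, is specified by a block size, at most $2q$ levels, and one of $O_{f,\epsilon}(1)$ further choices. So there are $O_{f,\epsilon}(\log^{2q+1}n)$ of each. Arcs are pairs of stations, so $W=O_{f,\epsilon}(\log^{4q+2}n)$.

The total time is thus at most $n^{c'(\log n)^\sigma}$ for some $c'=c'(f,\epsilon)$. If $\log n\ge c'$, this is at most $n^{(\log n)^{\sigma+1}}$. Otherwise it is bounded by a function of $f$ and $\epsilon$. ◀

## 3 The k-MSC Problem in Metrics of Polylogarithmic Treewidth

We use the following theorem of Petrank [14, Theorem 4.4] on 3-dimensional matching with every element in at most three triples. For some constant $\gamma_0>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching misses at least a $\gamma_0$ fraction of the elements. The classical triangle gadget [9] preserves this gap.

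▶ **Lemma 9.** *For some constant $0<\gamma<1$, given a graph $F$ of maximum degree at most $6$ on $3k$ vertices, it is NP-hard to distinguish whether $F$ has $k$ vertex-disjoint triangles or at most $(1-\gamma)k$.*

**Proof.** Start with one vertex per element. We may assume that their number $\mu$ is divisible by 3. For each triple $\{x,y,z\}$, add a triangle $c_xc_yc_z$. For each element $e$ of the triple, also add two adjacent vertices, both joined to $e$ and to $c_e$. The graph has degree at most 6 and at most $10\mu$ vertices. A perfect matching gives a partition into triangles.

A triangle packing that covers all nine new vertices of a gadget covers either all three of its elements within that gadget, or none. So a packing that misses $r$ vertices gives a matching that misses at most $3r$ elements. Take $\gamma=\gamma_0/30$. ◀

**Construction.** Let $F$ be as in Lemma 9, with $k$ sufficiently large. Set $\eta=\gamma/100$ and $M=\lceil18/\eta\rceil+3$. Let $\lambda=\lceil\log_2 3k\rceil$, and choose a prime $s$ with $24\lambda\le s\le48\lambda$. Give the vertices $a$ of $F$ distinct polynomials $\varphi_a$ over $\mathbb F_s$ of degree less than $\lambda$. Any two of them agree on at most $s/24$ arguments.

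For each vertex $a$ of $F$, the graph $G$ has a *cloud* $K_a=\{a\}\times\mathbb F_s$, which is a clique with edges of weight 2. It also has $s^2$ *connectors* $(j,z)\in\mathbb F_s^2$. Each cloud point $(a,i)$ is joined to each connector $(j,z)$ by an edge of weight

- $M-1$, if $(j,z)=(i,\varphi_a(i))$;
- otherwise $M$, if $z=\varphi_{a'}(j)$ for some neighbor $a'$ of $a$;
- otherwise $M+1$.

A path of bags, each holding one cloud and all connectors, shows that $G$ has treewidth less than $s^2+s=O(\log^2n)$.

**Distances.** Two points of one cloud are at distance 2. Two points of different clouds are joined by a two-edge path of length at most $2M$. Visiting two connectors costs at least $4(M-1)\ge2M$. A cloud edge never shortens the way to a connector, since connector edges differ in weight by at most 2.

Hence points $u=(a,i)$ and $v=(a',i')$ with $a\ne a'$ have a shortest path with two edges, and
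$$d(u,v)=2M-\beta(u,v),\qquad\beta(u,v)\in\{0,1,2\}.$$
The value 2 requires $i=i'$. For $i\ne i'$, the value is 1 exactly when $\varphi_a$ agrees at $i$ with the polynomial of a neighbor of $a'$, or $\varphi_{a'}$ agrees at $i'$ with the polynomial of a neighbor of $a$.

If $a$ and $a'$ are adjacent, then $\beta(u,v)\ge1$ for all $i,i'$. If they are not, each of the two conditions holds for at most $6s/24$ arguments. Therefore
$$\sum_{u\in K_a,\,v\in K_{a'}}\beta(u,v)\ \in\ \begin{cases}[\,s^2,\ s^2+2s\,]&\text{if $a,a'$ are adjacent,}\\ [\,0,\ s^2/2+2s\,]&\text{otherwise.}\end{cases} \tag{4}$$

**Proof of Theorem 2.** First consider partitions of the cloud points alone into $k$ clusters, some possibly empty. For a cluster $C$, let $x_a=|C\cap K_a|/s$ and $x=\sum_ax_a$. Let $\beta(C)$ be the sum of $\beta$ over the pairs of $C$ from different clouds. Counting pairs gives
$$D(C)=s^2\Big(Mx^2-(M-1)\sum_ax_a^2\Big)-sx-\beta(C).$$
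Define
$$\theta(C)=(x-3)^2+\sum_ax_a(1-x_a),\qquad g(C)=\beta(C)-(M-1)s^2\theta(C).$$
Substitute $x^2=(x-3)^2+6x-9$ and $\sum_a x_a^2=x-\sum_a x_a(1-x_a)$. The values of $x$ sum to $3k$ over all clusters, so
$$\sum_CD(C)\ \ge\ Z-\sum_Cg(C),\qquad\text{where }Z=k\big((6M+3)s^2-3s\big). \tag{5}$$
Equality holds if every $\theta(C)$ is zero.

*Suppose $F$ has $k$ disjoint triangles.* Make one cluster from the three clouds of each triangle. By (4) and (5), this costs at most $Z-3ks^2$. Put the $s^2\le k$ connectors in distinct clusters, at an extra cost of at most $3(M+1)s^3$. Since $s=O(\log k)$, for large $k$ we get
$$\mathrm{OPT}\le Z-3ks^2+\gamma ks^2/8. \tag{6}$$

*Suppose $F$ has at most $(1-\gamma)k$ disjoint triangles.* Removing the connectors from their clusters does not raise the cost, so it suffices to bound $g(C)$ in (5).

If $\theta(C)\ge\eta$, then
$$\beta(C)\le s^2x^2\le s^2\big(18+2\theta(C)\big)\le(M-1)s^2\theta(C),$$
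so $g(C)\le0$.

If $\theta(C)<\eta$, let $S=\{a:x_a>1/2\}$ and $C'=\bigcup_{a\in S}K_a$. Then
$$|C\,\triangle\, C'|=s\sum_a\min\{x_a,1-x_a\}\le2\eta s.$$
Together with $|x-3|<\sqrt\eta$, this gives $|S|=3$ and $|C|\le4s$. Hence
$$g(C)\le\beta(C)\le\beta(C')+2\,|C\setminus C'|\,|C|\le\beta(C')+16\eta s^2.$$
For large $k$ we have $6s\le\eta s^2$. By (4), $g(C)\le(3+17\eta)s^2$, and $g(C)\le(5/2+17\eta)s^2$ unless $S$ is a triangle.

The sets $S$ of different clusters are disjoint, so at most $(1-\gamma)k$ of them are triangles. Now (5) gives
$$\mathrm{OPT}\ge Z-(3+17\eta-\gamma/2)\,ks^2\ge Z-3ks^2+\gamma ks^2/4. \tag{7}$$
Since $Z\le(6M+3)ks^2$, the bounds (6) and (7) differ by a factor greater than $1+\epsilon_0$, where $\epsilon_0=\gamma/(100M)$. The construction takes polynomial time, so Lemma 9 completes the proof. ◀

## 4 Other Classes of Metrics

In [13], approximation schemes for bounded doubling dimension, bounded highway dimension and minor-free metrics are derived by embedding into graphs of polylogarithmic treewidth and applying (1). By Theorem 2, no QPTAS for all such graphs exists unless NP has quasi-polynomial time algorithms. Under that assumption, those three results need further properties of the metrics concerned. We neither prove nor refute them here.

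## References

1. Y. Bartal, M. Charikar, D. Raz. Approximating min-sum k-clustering in metric spaces. STOC 2001.
2. B. Behsaz, Z. Friggstad, M. R. Salavatipour, R. Sivakumar. Approximation algorithms for min-sum k-clustering and balanced k-median. *Algorithmica* 81, 2019.
3. H. L. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 1998.
4. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. Covering planar metrics (and beyond): O(1) trees suffice. FOCS 2023.
5. A. Dallal, R. Krauthgamer. Dimension reduction and coresets for min-sum k-clustering. arXiv:2610.38920, 2026.
6. W. Fernandez de la Vega, M. Karpinski, C. Kenyon, Y. Rabani. Approximation schemes for clustering problems. STOC 2003.
7. F. V. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. FOCS 2012.
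8. E. C. Freuder. Complexity of k-tree structured constraint satisfaction problems. AAAI 1990.
9. M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
10. V. Guruswami, P. Indyk. Embeddings and non-approximability of geometric problems. SODA 2003.
11. N. Guttmann-Beck, R. Hassin. Approximation algorithms for min-sum p-clustering. *Discrete Appl. Math.* 89, 1998.
12. Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.
13. I. Naderi, M. Rezapour, M. R. Salavatipour. Approximation schemes for min-sum k-clustering. ESA 2023, LIPIcs 274, 84:1–84:16.
14. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4, 1994.
15. S. Sahni, T. Gonzalez. P-complete approximation problems. *J. ACM* 23, 1976.
16. L. Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. *SIAM J. Comput.* 30, 2000.
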